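# The Communication Cost of Optimal Client Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal client sampling scheme of Chen, Horváth and Richtárik chooses which clients upload by looking only at the norms of their updates. A sampling that also uses the directions of the updates can have much smaller variance, but the master must first learn about those directions. We determine what this costs. If at most $s$ of $n$ clients may upload together, then in high dimension $\Theta(s\log(en/s)/\varepsilon^2)$ bits per client are necessary and sufficient to find a sampling whose excess variance is at most $\varepsilon$ times the variance of the norm-based scheme. One round of sketching attains this bound. The lower bound holds for the total communication of arbitrary interactive protocols, and rests on a new multi-party information inequality for Gaussian vectors. We also construct updates for which a sampling of $m$ clients is almost exact, yet no protocol with $o(m\log(n/m))$ bits per client improves on the norm-based scheme by a constant factor, even with bias.

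## 1 Introduction

We work in cross-device federated learning (FL), where a master and $n$ clients minimize

$$f(x)=\sum_{i=1}^n w_if_i(x),\qquad x\in\mathbb R^d .$$

In each round every client computes an update. We write $U_i\in\mathbb R^d$ for the update of client $i$ multiplied by $w_i$. The master needs an estimate of $\sum_iU_i$, but only $m$ clients may upload in expectation.

### 1.1 Motivation: The Cost of Deciding Who Uploads

**Sampling from norms.** Chen, Horváth and Richtárik (2022) let each client report $\|U_i\|$ and compute the independent sampling of least variance. They call this optimal client sampling (OCS). Their convergence bounds for distributed SGD and FedAvg depend on the sampling only through its variance relative to uniform sampling.

**Sampling from directions.** Dependent samplings can do much better. If the updates of several clients cancel, including or omitting these clients together causes no error. Norms do not reveal such groups.

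**The gap.** In their Remark 2, Chen et al. argue that OCS is optimal when only norms are reported. They also assert, without proof, that optimality among all samplings would require the full updates. We ask how much the clients must actually communicate before OCS can be improved, and how much suffices to obtain nearly all of the improvement.

### 1.2 Contributions

- We prove that excess variance $\varepsilon$ requires $\Omega(ns\log(en/s)/\varepsilon^2)$ bits in total (Theorem 6). The bound allows nonlinear messages, shared randomness, any number of rounds and free broadcasts.
- We match this bound in every parameter with a one-round protocol (Theorem 5). In the setting of Chen et al., where $s=n$, the cost is $\Theta(n/\varepsilon^2)$ bits per client.
- We prove a multi-party information inequality (Theorem 8). It gains a factor of the order of the number of parties over applying the two-party inequality of Hadar et al. (2019) to each party separately.
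- We give examples on which the variance of OCS can be reduced by an arbitrarily large factor, but on which essentially nothing is gained with $o(m\log(n/m))$ bits per client, even by biased estimators (Theorem 10).

### 1.3 Organization of the Paper

Section 2 introduces the model and the protocol. Section 3 states and interprets the results. Section 4 discusses earlier work, and Section 5 lists open questions. All proofs are in the appendices.

## 2 Client Sampling with Side Information

Throughout, $c$ and $C$ denote positive absolute constants that may change between lines. Matrix norms are operator norms, and information is measured in nats. Clients with zero updates can be discarded, so we assume $U_i\ne0$.

A *sampling* $\mathbb S$ is a distribution over subsets $S\subseteq[n]$ with $p_i:=\Pr(i\in S)>0$ for all $i$. Its variance is

$$V(\mathbb S):=\mathrm E_S\Big\|\sum_{i\in S}\frac{U_i}{p_i}-\sum_{i=1}^nU_i\Big\|^2 .$$

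For integers $1\le m\le s\le n$, we call $\mathbb S$ *feasible* if $\mathrm E|S|\le m$ and $|S|\le s$ always. The case $s=n$ is that of Chen et al., and $s=m$ is a hard budget.

OCS includes clients independently with probabilities $p_i^\star=\min\{1,\lambda\|U_i\|\}$, where $\lambda$ is chosen so that $\sum_ip_i^\star=m$. Its variance is

$$V_{\rm ocs}:=\sum_{i=1}^n\Big(\frac1{p_i^\star}-1\Big)\|U_i\|^2 .$$

Let $V_s$ be the least variance of a feasible sampling with inclusion probabilities $p^\star$. We always have $V_s\le2V_{\rm ocs}$ (Appendix A), and $V_s$ can be zero.

### 2.1 Near-Optimal Protocols

**Definition 1 (Protocol).** All parties learn all norms for free. The clients then write bits on a public board. The board and the shared randomness determine who writes next and when to stop. Each bit is a measurable function of the writer's update, the board, and shared or private randomness. The master computes its output from the norms, the shared randomness and the final board $\tau$, called the *transcript*.

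This model covers free broadcasts by the master. It also covers secure aggregation, since a sum of messages is a function of the board.

**Definition 2 ($\varepsilon$-optimality).** A protocol is *$\varepsilon$-optimal* if it outputs a feasible sampling $\hat{\mathbb S}$ such that, for every input,

$$\mathrm E\,V(\hat{\mathbb S})\le V_s+\varepsilon V_{\rm ocs}.$$

The expectation is over the randomness of the protocol.

**Remark 3 (The benchmark).** The output may have any inclusion probabilities, whereas the benchmark $V_s$ must keep those of OCS. Our lower bound therefore also holds when the benchmark is the best feasible sampling of any kind.

### 2.2 Sketched Optimal Client Sampling

Let $u_i:=U_i/\|U_i\|$. For a set $S$, define $y_S\in\mathbb R^n$ by $(y_S)_i:=\|U_i\|(1_{i\in S}/p_i^\star-1)$. The master can compute $y_S$ from the norms.

> **Algorithm 1 (Sketched OCS).** Input: sketch length $k$ and shared independent vectors $\gamma_1,\dots,\gamma_k\sim\mathcal N(0,I_d)$.
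>
> 1. Client $i$ computes $q_{\ell i}=\lfloor\langle\gamma_\ell,u_i\rangle+\xi_{\ell i}\rfloor$ for $\ell\in[k]$, with independent $\xi_{\ell i}$ uniform on $[0,1)$.
> 2. It encodes each integer $q$ in $|q|+2$ bits, using a sign and a unary code. It sends a flag saying whether the total length is at most $5k$, followed by the encoding if so.
> 3. If all encodings arrive, the master sets $\hat\varphi(S)=\frac1k\sum_\ell\langle q_\ell,y_S\rangle^2$. Otherwise it sets $\hat\varphi=0$.
> 4. The master outputs a minimizer of $\mathrm E_S\hat\varphi(S)$ among feasible samplings with inclusion probabilities $p^\star$.

**Remark 4 (Scope).** Algorithm 1 combines Gaussian projection with randomized rounding, both standard. Its purpose is to show that the lower bound is tight. Step 4 is a linear program that can have exponential size, and the master sees individual sketches.

If clients instead send the unrounded reals $\langle\gamma_\ell,U_i\rangle$, a sketch length of the same order preserves the variance of *every* feasible sampling within a factor $1\pm\varepsilon$, with constant probability. This follows from Mai et al. (2023, Theorem 7).

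## 3 Communication Guarantees

### 3.1 Matching Upper and Lower Bounds

**Theorem 5 (Upper bound).** Let $1\le m\le s\le n$, $\varepsilon\in(0,1)$ and $k=\lceil Cs\ln(en/s)/\varepsilon^2\rceil$. In every dimension, Algorithm 1 is $\varepsilon$-optimal, and each client sends at most $5k+1$ bits.

**Theorem 6 (Lower bound).** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $n\ge64$, $m\le n/2$, $\max\{m,2\}\le s\le n$, $0<\varepsilon\le\varepsilon_0$ and $d\ge n/\varepsilon^2$. If a protocol writes at most $B$ bits in total and is $\varepsilon$-optimal on all inputs consisting of unit vectors, then

$$B\ge c\,\frac{n\,s\ln(en/s)}{\varepsilon^2}.$$

**Remark 7 (Interpretation of Theorems 5 and 6).** The cost is governed by the largest permitted sample size $s$ and does not depend on the expected size $m$. Interaction, and concentrating the communication on a few clients, save at most a constant factor.

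The theorems also quantify the assertion of Chen et al. Take $s=n$ and $d\ge n/\varepsilon_0^2$. Accuracy $\varepsilon=\sqrt{n/d}$ already requires $\Omega(d)$ bits per client on average, which is the order of a full upload. In contrast, any fixed accuracy has a cost independent of $d$.

With a hard budget $s=m$, the side information is negligible next to $m$ full uploads once $d\gg n\ln(n/m)/\varepsilon^2$.

### 3.2 A Multi-Party Information Inequality

The hard inputs for Theorem 6 come from the following Gaussian array. Fix $\beta\in(0,1/2]$ and positive integers $L,r$. There are $L$ independent *teams*. Team $g$ consists of vectors $X_{g1},\dots,X_{gr},Y_{g1},\dots,Y_{gr}\in\mathbb R^d$ with joint density proportional to

$$\exp\Big(-\frac12\sum_i\|X_{gi}\|^2-\frac12\sum_j\|Y_{gj}\|^2+\beta\langle A_g,T_g\rangle\Big),\qquad A_g:=\frac{\sum_iX_{gi}}{\sqrt r},\quad T_g:=\frac{\sum_jY_{gj}}{\sqrt r}.\tag{1}$$

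Each vector belongs to a different party.

**Theorem 8 (Total influence on the transcript).** Consider a deterministic protocol on this array that writes at most $B$ bits, with no norms given for free. Let $P$ be the law of its transcript. Let $P^{gj}$ be that law when $Y_{gj}$ is replaced by a copy independent of the whole array. Then

$$\sum_{g=1}^L\sum_{j=1}^r\mathrm{KL}(P\,\|\,P^{gj})\le\frac{6\beta^2B}{r}.$$

**Remark 9 (Interpretation of Theorem 8).** The inequality of Hadar et al. (2019) bounds each term by $O(\beta^2B/r)$. Theorem 8 gives this bound for the sum of all $Lr$ terms. The reason is that $Y_{gj}$ depends on the other vectors only through $A_g$, which no single party knows. Publishing one unit of information about $A_g$ costs about $r$ bits.

### 3.3 An Unbounded Gap That Bias Does Not Close

We now drop unbiasedness. The master selects any set of at most $m$ clients and may choose their weights after receiving their full updates.

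**Theorem 10 (No gain below $m\log(n/m)$ bits).** For every $\delta\in(0,1)$ there is $C_\delta$ such that the following holds whenever $m$, $n/m$ and $d/n$ are at least $C_\delta$. Consider a protocol that outputs a set $S$ with $|S|\le m$, and in which each client writes at most

$$b\le\frac{\delta}{72}\,m\log_2\frac nm$$

bits. There are unit vectors $U_1,\dots,U_n$ with $V_m\le\delta V_{\rm ocs}$ on which, with probability at least $1-\delta$,

$$\min_{z\in\mathbb R^S}\Big\|\sum_{i\in S}z_iU_i-\sum_{i=1}^nU_i\Big\|^2\ge(1-\delta)V_{\rm ocs}.$$

**Remark 11 (Interpretation of Theorem 10).** On these inputs, Algorithm 1 with $s=m$ and $\varepsilon=\delta$ attains variance at most $2\delta V_{\rm ocs}$ using $O(m\log(n/m)/\delta^2)$ bits per client. Thus the attainable error falls from nearly $V_{\rm ocs}$ to nearly zero at the scale $m\log(n/m)$.

## 4 Related Work

### 4.1 Client Sampling and Sampling Design

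Clustered sampling (Fraboni et al., 2021) and diverse selection (Balakrishnan et al., 2022) use similarities between updates. PNCS (2025) selects clients from gradient sketches and leaves the effect of the sketch size to future work. We know of no earlier lower bound on the side information needed for near-optimal dependent sampling.

In survey sampling, optimality results for designs that know only the magnitudes of the values go back to Godambe and Joshi (1965). Aronow and Lopatto (2026) prove that independent sampling with truncated proportional probabilities is minimax among all unbiased strategies for scalar values in known intervals. In these results the master's prior knowledge is fixed. Here the protocol chooses what to learn.

### 4.2 Sketching and Communication Lower Bounds

The closest quantitative result is due to Mai et al. (2023). They show that oblivious linear sketches for $s$-sparse regression with $n$ columns need $\Theta(s\log(n/s)/\varepsilon^2)$ rows. Our upper bound adapts the union bound used there. Their hard instance, like ours, hides weak Gaussian correlations. Their lower bound applies to one linear map fixed in advance, whereas ours applies to arbitrary interactive messages.

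Our main imported tool is the symmetric strong data processing inequality for two parties, due to Liu, Cuff and Verdú (2017) and, for Gaussians, Hadar et al. (2019). The multi-party inequality of Braverman et al. (2016) needs inputs that are independent given the hidden parameter, which ours are not. Tan and Han (2026) study sparse covariance estimation from the simultaneous messages of two parties. Cuts separating one machine from all others also appear in recent work on feature-distributed regression (arXiv:2612.12417), where each recipient's copy of a broadcast is charged. Theorem 8 allows such cuts to be summed when broadcasts are free.

Bounding the probability of a transcript by hypercontractivity is a known two-party technique (Guruswami and Radhakrishnan, 2016). Liu et al. (2017) apply Brascamp–Lieb inequalities to multi-terminal converses. The proof of Theorem 10 uses these ideas for groups of vectors that sum to zero.

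## 5 Conclusion and Future Work

We have determined, up to absolute constants, how much clients must communicate for the master to find a near-optimal sampling in high dimension. Several questions remain:

- The sharp factor $\varepsilon^{-2}$ is proved for protocols that output a sampling. Theorem 10 covers biased selection only at fixed accuracy.
- Our bounds concern a single round and are not lower bounds on a whole training run. Slowly changing updates may let the master reuse side information.
- We do not know whether Theorem 5 can be matched when the master sees only sums of messages.

## Appendix A: Proof of Theorem 5

**A bound on the benchmark.** Since $\sum_ip_i^\star=m$ is an integer, there is a sampling of size exactly $m$ with inclusion probabilities $p^\star$ whose inclusion indicators have nonpositive pairwise covariances (Srinivasan, 2001). Their covariance matrix has zero row sums and nonpositive off-diagonal entries. By diagonal dominance, it is at most twice its diagonal in the positive semidefinite order. Hence $V_s\le2V_{\rm ocs}$.

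Put $\varphi(S):=\|\sum_i(y_S)_iu_i\|^2$. Every sampling with inclusion probabilities $p^\star$ satisfies

$$\mathrm E_S\varphi(S)=V(\mathbb S),\qquad \mathrm E_S\|y_S\|^2=V_{\rm ocs},\qquad V(\mathbb S)\le nV_{\rm ocs}.\tag{2}$$

The last bound is Cauchy–Schwarz.

**Accuracy of the sketch.** Given $\gamma_\ell$, the rounding errors $q_{\ell i}-\langle\gamma_\ell,u_i\rangle$ are independent and centered, and each lies in an interval of length one. Their unconditional variance $\nu$ does not depend on $i$, because each $\langle\gamma_\ell,u_i\rangle$ is standard normal. Therefore

$$\mathrm E\langle q_\ell,y_S\rangle^2=\varphi(S)+\nu\|y_S\|^2 .$$

By Hoeffding's lemma, $\langle q_\ell,y_S\rangle$ is sub-Gaussian with variance proxy $\varphi(S)+\|y_S\|^2/4$.

Let $D$ be the smallest nonnegative number such that, for all $|S|\le s$,

$$\Big|\frac1k\sum_\ell\langle q_\ell,y_S\rangle^2-\varphi(S)-\nu\|y_S\|^2\Big|\le D\big(\varphi(S)+\|y_S\|^2\big).$$

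There are at most $(en/s)^s$ such sets. Bernstein's inequality and a union bound give

$$\Pr(D>x)\le2(en/s)^s\exp(-ck\min\{x,x^2\}).$$

If the constant in $k$ is large enough, integrating this tail gives $\mathrm ED\le\varepsilon/24$.

The encoding of client $i$ exceeds $5k$ bits only if $\sum_\ell|\langle\gamma_\ell,u_i\rangle|>2k$. By Gaussian concentration, this has probability at most $e^{-k/2}$. Call the run *bad* if some encoding is too long or $D>1/2$. Since $s\ln(en/s)\ge\ln(en)$, our choice of $k$ makes a bad run have probability at most $\varepsilon/(2n)$.

**Conclusion.** On a run that is not bad, Step 4 and (2) give

$$(1-D)V(\hat{\mathbb S})+(\nu-D)V_{\rm ocs}\le(1+D)V_s+(\nu+D)V_{\rm ocs}.$$

The terms with $\nu$ cancel. Using $D\le1/2$ and $V_s\le2V_{\rm ocs}$, we obtain $V(\hat{\mathbb S})\le V_s+12DV_{\rm ocs}$. On a bad run, $V(\hat{\mathbb S})\le nV_{\rm ocs}$. Taking expectations proves the theorem. ∎

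## Appendix B: Proof of Theorem 8

We use two known results.

**Two-party inequality** (Hadar et al., 2019, Theorem 5 and equation (19) of the arXiv version). Let $(W,W')$ consist of independent, identically distributed Gaussian coordinate pairs with correlation $\rho$. Let $\tau$ be the transcript of a two-party protocol with private randomness and inputs $W$ and $W'$. Then

$$I(W;W')-I(W;W'\mid\tau)\le\rho^2I(W,W';\tau).\tag{3}$$

**Entropy power inequality.** For independent random vectors $Z_1,\dots,Z_r$ with finite second moments and finite differential entropies,

$$h\Big(r^{-1/2}\sum_iZ_i\Big)\ge\frac1r\sum_ih(Z_i).\tag{4}$$

Write $X,Y,A,T$ for the collections over all teams, and put $\kappa:=\beta/(1-\beta^2)$. Let $u,v\in\mathbb R^{2r}$ be the unit-length indicator vectors of the $X$ and $Y$ positions in a team. Each coordinate of a team has covariance

$$\big(I-\beta(uv^\top+vu^\top)\big)^{-1}=I+\kappa(uv^\top+vu^\top)+\kappa\beta(uu^\top+vv^\top).\tag{5}$$

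Thus $A_g$ and $T_g$ have correlation $\beta$ in each coordinate. The correlation $\rho$ between $A_g$ and $Y_{gj}$ satisfies

$$\rho^2\le\frac{\beta^2}{r(1-\beta^2)}\le\frac{4\beta^2}{3r}.$$

We also have $H(\tau)\le B$.

**Step 1: the transcript says little about sums.** Given $Y$, the vectors $X_{gi}$ are independent Gaussians with identity covariance, and so are the $A_g$. The inputs that produce a given transcript form a product set. Hence the $X_{gi}$ remain independent given $(Y,\tau)$, and (4) yields

$$h(A\mid Y,\tau)\ge\frac1r\,h(X\mid Y,\tau),\qquad\text{while}\qquad h(A\mid Y)=\frac1r\,h(X\mid Y).$$

Subtracting gives $I(A;\tau\mid Y)\le I(X;\tau\mid Y)/r\le B/r$. Since $A$ and $Y$ are independent given $T$,

$$I(A;\tau\mid T)\le I(A;\tau,Y\mid T)=I(A;\tau\mid Y)\le B/r.$$

By symmetry, $I(T;\tau\mid A)\le B/r$.

**Step 2: removing the conditioning.** By (1), the following three collections are mutually independent: the residuals $X_{gi}-A_g/\sqrt r$, the residuals $Y_{gj}-T_g/\sqrt r$, and the pair $(A,T)$. Two parties holding $A$ and $T$ can therefore generate $X$ and $Y$ privately and simulate the protocol. The chain rule and (3) give

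$$\begin{aligned}I(A,T;\tau)&=I(A;\tau\mid T)+I(T;\tau\mid A)+I(A;T)-I(A;T\mid\tau)\\&\le 2B/r+\beta^2I(A,T;\tau).\end{aligned}$$

The $A_g$ are independent and $\beta\le1/2$, so

$$\sum_gI(A_g;\tau)\le I(A,T;\tau)\le3B/r.\tag{6}$$

**Step 3: one party against the rest.** Fix $(g,j)$. Given $A_g$, the vector $Y_{gj}$ is independent of all other vectors. A party holding $A_g$ can generate those other vectors privately and simulate the protocol with a party holding $Y_{gj}$.

The transcript has law $P$ under the true law of $(Y_{gj},A_g)$. It has law $P^{gj}$ under the product $Q$ of the two marginals. The same protocol is applied in both cases, so the chain rule for divergence gives

$$I(Y_{gj};A_g)=\mathrm{KL}(P\|P^{gj})+\mathrm E_{\tau\sim P}\,\mathrm{KL}\big(P_{Y_{gj},A_g\mid\tau}\,\big\|\,Q_{Y_{gj},A_g\mid\tau}\big).$$

Under $Q$, the two inputs remain independent given $\tau$. The last term is therefore at least $I(Y_{gj};A_g\mid\tau)$. By (3),

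$$\begin{aligned}\mathrm{KL}(P\|P^{gj})&\le\rho^2\big(I(A_g;\tau)+I(Y_{gj};\tau\mid A_g)\big)\\&\le\rho^2\big(I(A_g;\tau)+I(Y_{gj};\tau\mid X)\big).\end{aligned}$$

The second line uses the independence of $Y_{gj}$ and $X$ given $A_g$, as in Step 1.

The $Y_{gj}$ are independent given $X$, so $\sum_{g,j}I(Y_{gj};\tau\mid X)\le I(Y;\tau\mid X)\le B$. Summing over $(g,j)$ and using (6) bounds the total by $4\rho^2B\le6\beta^2B/r$. ∎

## Appendix C: Proof of Theorem 6

### C.1 The Hard Distribution

Set

$$N=\frac nm,\quad\Lambda=\ln\frac{en}s,\quad w=\min\{s,\lfloor n/2\rfloor\},\quad r=\Big\lceil\frac w{32}\Big\rceil,\quad L=\Big\lfloor\frac n{16r}\Big\rfloor,\quad t=\Big\lfloor\frac{Lr}2\Big\rfloor .$$

The assumptions imply

$$w\ge m,\qquad 2r-1\le\frac w2,\qquad r\ge\frac s{96},\qquad\frac n{32}\le Lr\le\frac n{16},\qquad t\ge\frac n{96}.$$

Let $\beta\le1/10$ be chosen later, so that $\beta\le\kappa\le\min\{2\beta,1/8\}$. Draw the array (1), and call the indices of the $Y$ vectors *slots*. Each client receives a vector $Z_i$ according to a fixed, public role:

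- There are $Lr$ *anchors*, who receive the vectors $X_{gi}$.
- There are $t$ *probes*, who are assigned distinct slots uniformly at random. Probe $j$ receives the vector in its slot multiplied by an independent uniform sign $\sigma_j$.
- The remaining clients are *fillers*, who receive independent standard Gaussian vectors.

Let $\omega_j$ denote the slot and sign of probe $j$, and let $g(j)$ be the team of that slot. The updates are $U_i=Z_i/\|Z_i\|$. Thus $p_i^\star=1/N$ and $V_{\rm ocs}=n(N-1)\le nN$.

Define a symmetric $n\times n$ matrix $F$ by $F_{ij}=F_{ji}=\sigma_j/r$ when $j$ is a probe and $i$ is an anchor of team $g(j)$, with all other entries zero. By (5), given $\omega$, the columns of the $n\times d$ matrix $Z$ are independent centered Gaussians with covariance

$$\Sigma=I+\kappa F+R,\qquad\|F\|\le1,\quad\|R\|\le\kappa\beta .$$

Let $\Gamma$ be the Gram matrix of the updates, and put $\Delta:=\|\Gamma-I-\kappa F\|$. We claim that

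$$\mathrm E\Delta\le C(\varepsilon+\beta^2).\tag{7}$$

For $\|\Sigma\|\le2$, the standard covariance bound (Vershynin, 2018, Section 4.7) states that, with probability at least $1-2e^{-x}$,

$$\Delta_0:=\Big\|\frac{ZZ^\top}d-\Sigma\Big\|\le C\Big(\sqrt{\frac{n+x}d}+\frac{n+x}d\Big).\tag{8}$$

Hence $\mathrm E\Delta_0\le C\varepsilon$, and $\Pr(\Delta_0>1/4)\le2e^{-cd}$ if $\varepsilon_0$ is small.

When $\Delta_0\le1/4$, the diagonal entries of $ZZ^\top/d$ are within $\Delta_0+\kappa\beta$ of one. Normalizing the rows then gives $\Delta\le C(\Delta_0+\beta^2)$. Otherwise we use $\Delta\le n+2$, which contributes at most $2(n+2)e^{-cd}\le Cn/d\le C\varepsilon$ to the expectation. This proves (7).

For any sampling, write $a_i:=1_{i\in S}/p_i-1$. Then $V(\mathbb S)=\mathrm E_S\,a^\top\Gamma a$.

### C.2 A Good Sampling Exists

Arrange the clients on a cycle of length $n$. Starting at position $1$, list each team's anchors followed by its probes of sign $-1$. Starting at position $\lfloor n/2\rfloor+1$, list all probes of sign $+1$. Both lists are shorter than $n/8$. The fillers take the other positions.

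With probability $m/w$, select a uniformly random arc of $w$ consecutive clients. Otherwise select nobody. This sampling is feasible and has $p_i=1/N$. For two clients at cyclic distance $D$,

$$\mathrm E_S\,a_ia_j=N(1-D/w)_+-1 .$$

Let $\psi_j$ be the average of $(1-D/w)_+$ over the pairs formed by probe $j$ and the anchors of its team. If $\sigma_j=-1$, these distances are at most $2r-1\le w/2$, so $\psi_j\ge1/2$. If $\sigma_j=+1$, they are at least $3n/8\ge3w/4$, so $\psi_j\le1/4$. Consequently,

$$\mathrm E\,a^\top Fa=2\sum_j\mathrm E\big[\sigma_j(N\psi_j-1)\big]\le-\frac{tN}4 .$$

Since $\mathrm E_S\|a\|^2=V_{\rm ocs}$, estimate (7) gives

$$\mathrm EV_s\le V_{\rm ocs}-\frac{\kappa tN}4+C(\varepsilon+\beta^2)nN.\tag{9}$$

### C.3 The Variance of an Arbitrary Feasible Sampling

Fix a feasible sampling. Call client $i$ *frequent* if $p_i\ge1/(4N)$. Write $a=a'+a''$, where $a'$ is the restriction of $a$ to frequent clients, and put

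$$M:=\frac1{4N}\,\mathrm E_S\,a'a'^\top .$$

Then $M\succeq0$ and $M_{ii}\le1$. For $x$ supported on frequent clients, Cauchy–Schwarz and $|S|\le s$ give

$$\mathrm{Var}\Big(\sum_{i\in S}\frac{x_i}{p_i}\Big)\le s\sum_i\frac{x_i^2}{p_i}\le4Ns\|x\|^2 .$$

Hence $\|M\|\le s$, and

$$|M_{ij}|\le1,\qquad\sum_iM_{ij}^2=(M^2)_{jj}\le s.\tag{10}$$

Next, $\sum_ip_i\le m$ implies

$$\mathrm E_S\|a\|^2-V_{\rm ocs}=\sum_i\frac1{p_i}-nN\ge\sum_i\frac{(1-Np_i)^2}{p_i}\ge\frac12\,\mathrm E_S\|a''\|^2 .\tag{11}$$

We claim that, with $\langle M,F\rangle:=\mathrm{Tr}(MF)$,

$$V(\mathbb S)\ge V_{\rm ocs}+4N\kappa\langle M,F\rangle-32(\Delta+\kappa^2)nN.\tag{12}$$

If $\Delta>1/8$, the right-hand side is negative, because $|\langle M,F\rangle|\le n$. Otherwise $\chi:=\|\Gamma-I\|\le\kappa+\Delta\le1/4$, and

$$\begin{aligned}a^\top(\Gamma-I)a&\ge\kappa\,a'^\top Fa'-\Delta\|a'\|^2-2\chi\|a'\|\|a''\|-\chi\|a''\|^2\\&\ge\kappa\,a'^\top Fa'-(\Delta+4\chi^2)\|a'\|^2-\tfrac12\|a''\|^2 .\end{aligned}$$

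Take the expectation over $S$ and add (11). The bounds $\mathrm E_S\|a'\|^2\le4nN$ and $4\chi^2\le8\kappa^2+\Delta$ then give (12).

### C.4 The Output Is Nearly Uncorrelated with $F$

Condition on the randomness of the protocol and on the fillers' vectors. These are independent of $\omega$ and of the array. The matrix $M$ of the output sampling is now a function of $\tau$.

For fixed $\omega$, the protocol is a deterministic protocol on the array (1) in which the owners of unused slots stay silent. Let $P_\omega$ be the law of its transcript. Let $P_\omega^j$ be the law when the vector in the slot of probe $j$ is replaced by an independent copy.

All slots have the same symmetric marginal law, so $P_\omega^j$ depends only on $\omega_{-j}$, the slots and signs of the other probes. It follows that

$$I_j:=I(\omega_j;\tau\mid\omega_{-j})\le\mathrm E_\omega\mathrm{KL}(P_\omega\|P_\omega^j).$$

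By Theorem 8,

$$\sum_jI_j\le6\beta^2B/r.\tag{13}$$

Let $\mu_{jg}(\tau)$ be the average of $M_{ij}$ over the $r$ anchors $i$ of team $g$. By (10), $|\mu_{jg}|\le1$ and $\sum_g\mu_{jg}^2\le s/r$. Put $W_j:=-\sigma_j\mu_{j,g(j)}(\tau)$, so that $\langle M,F\rangle=-2\sum_jW_j$.

Let $\tilde{\mathrm E}$ denote expectation when $\omega_j$ and $\tau$ are made independent given $\omega_{-j}$, keeping their conditional marginals. Given $\omega_{-j}$, the sign $\sigma_j$ is uniform and independent of the slot, which is uniform over at least $Lr/2$ free slots. Each team therefore has probability at most $2/L$, and

$$\tilde{\mathrm E}W_j^2\le\frac{2s}{Lr}\le\frac{64s}n=64e^{1-\Lambda}.$$

For $\lambda>0$, the symmetry of the sign gives

$$\ln\tilde{\mathrm E}e^{\lambda W_j}=\ln\tilde{\mathrm E}\cosh(\lambda W_j)\le\tfrac12\lambda^2e^\lambda\,\tilde{\mathrm E}W_j^2\le32\lambda^2e^{1-\Lambda+\lambda}.$$

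The Donsker–Varadhan inequality states that $\lambda\mathrm EW_j\le I_j+\ln\tilde{\mathrm E}e^{\lambda W_j}$. Take $\lambda=2^{-12}\Lambda$. Since $\lambda\le\Lambda/2$ and $\Lambda e^{1-\Lambda/2}\le2$,

$$\mathrm EW_j\le\frac{2^{12}I_j}\Lambda+\frac1{64}.$$

Sum over the probes, apply (13), and remove the conditioning. This gives

$$\mathrm E\langle M,F\rangle\ge-\frac t{32}-\frac{C\beta^2B}{r\Lambda}.\tag{14}$$

### C.5 Conclusion

Average the $\varepsilon$-optimality guarantee over the hard distribution. By (7), (9), (12) and (14),

$$\varepsilon nN\ge\mathrm E\big[V(\hat{\mathbb S})-V_s\big]\ge\kappa N\Big(\frac t8-\frac{C\beta^2B}{r\Lambda}\Big)-C(\varepsilon+\beta^2)nN .$$

Divide by $\kappa nN$ and use $\kappa\ge\beta$ and $t\ge n/96$:

$$\frac{C\beta^2B}{nr\Lambda}\ge\frac1{768}-C\Big(\frac\varepsilon\beta+\beta\Big).$$

Set $\beta=K\varepsilon$. Choose the absolute constant $K$ large, and then $\varepsilon_0$ small, so that $\beta\le1/10$ and the right-hand side is at least $1/1536$. Since $r\ge s/96$, we conclude that $B\ge cns\Lambda/\varepsilon^2$. ∎

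## Appendix D: Proof of Theorem 10

We use the following case of the Gaussian Brascamp–Lieb inequality (Chen, Dafnis and Paouris, 2015, Theorem 1). Suppose $Z_1,\dots,Z_m$ are jointly Gaussian, each is a standard Gaussian vector, and their joint covariance is at most $qI$. Then, for measurable sets $R_1,\dots,R_m$,

$$\Pr(Z_1\in R_1,\dots,Z_m\in R_m)\le\prod_i\Pr(Z_i\in R_i)^{1/q}.\tag{15}$$

### D.1 The Hard Distribution

Put $\eta=\delta/9$ and $N=n/m$. We may assume $m\ge16\eta^{-3}$ and $N\ge e^2\eta^{-4}$.

Choose $\lfloor(1-\eta)N\rfloor$ disjoint *groups* of $m$ clients uniformly at random. The number $n_0$ of leftover clients satisfies $m\le\eta n\le n_0\le2\eta n$.

Draw centered Gaussian vectors $Z_i\in\mathbb R^{d-1}$, independently across coordinates, with covariance $\Sigma$ across clients. The matrix $\Sigma$ is block diagonal. It is the identity on the leftover clients, and on each group it equals

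$$\frac m{m-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}m\Big).$$

Thus every $Z_i$ is standard Gaussian, and each group sums to zero. The updates are the unit vectors

$$U_i=\Big(\sqrt{1-\eta}\,\frac{Z_i}{\|Z_i\|},\ \sqrt\eta\Big).$$

Let $\Gamma$ be the Gram matrix of the vectors $Z_i/\|Z_i\|$. For every $a\in\mathbb R^n$,

$$\Big\|\sum_ia_iU_i\Big\|^2=(1-\eta)\,a^\top\Gamma a+\eta\Big(\sum_ia_i\Big)^2.\tag{16}$$

Call the input *regular* if $\|\Gamma-\Sigma\|\le\eta$. By (8) and row normalization, it is regular with probability at least $1-\eta$ when $d/n\ge C_\delta$.

### D.2 Regular Inputs

**A good sampling exists.** Select each group with probability $1/N$, these events being mutually exclusive. With the remaining probability $n_0/n$, select a uniformly random set of $m$ leftover clients. Then $|S|=m$ and $p_i=1/N=p_i^\star$.

The vector $a=N1_S-\mathbf 1$ sums to zero and is constant on each group. On a regular input, (16) therefore gives

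$$V_m\le\mathrm E_S\,a^\top\Sigma a+\eta\,\mathrm E_S\|a\|^2=n_0(N-1)+\eta V_{\rm ocs}\le3\eta V_{\rm ocs}\le\delta V_{\rm ocs}.$$

**Scattered sets have large error.** Call a set $S$ with $|S|\le m$ *scattered* if it contains fewer than $\eta m$ members of every group. Let $z$ be supported on a scattered set, and put $\zeta=\sum_iz_i$.

Cauchy–Schwarz within each group gives $z^\top\Sigma z\ge(1-\eta)\|z\|^2$. On a regular input, it follows that

$$z^\top\Gamma z\ge(1-2\eta)\frac{\zeta^2}m,\qquad\text{and also}\qquad\mathbf 1^\top\Gamma\mathbf 1\le n_0+\eta n\le n\le\frac{\eta^2n^2}m .$$

Apply (16) with $a=z-\mathbf 1$. If $\zeta\le(1-\eta)n$, the second term is at least $\eta^3n^2\ge n^2/m$. Otherwise the triangle inequality gives $\sqrt{a^\top\Gamma a}\ge(1-4\eta)n/\sqrt m$. In both cases,

$$\Big\|\sum_iz_iU_i-\sum_iU_i\Big\|^2\ge(1-9\eta)\frac{n^2}m\ge(1-\delta)V_{\rm ocs}.$$

### D.3 The Output Is Scattered

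Single out one group $G$. Condition on the randomness of the protocol and on the members and vectors of all other groups. Then $G$ is a uniformly random $m$-subset of a pool of $n_0+m\ge\eta n$ clients.

Let $P$ be the true law. Let $Q$ be the law in which the vectors $Z_i$ of $G$ are instead independent standard Gaussians. Let $\mathcal E$ be the event $|S\cap G|\ge\eta m$.

Fix, for the moment, the set $G$ and all vectors outside it. The members of $G$ write at most $mb$ bits. The transcripts therefore partition their inputs into at most $2^{mb}$ product sets $R$, and $\mathcal E$ is a union of some of these sets. By (15) with $q=m/(m-1)$, each satisfies $P(R)\le Q(R)^{1-1/m}$. Hölder's inequality gives

$$P(\mathcal E)\le2^{b}\,Q(\mathcal E)^{1-1/m}.$$

By concavity, this remains true after averaging over $G$ and the leftover clients' vectors.

Under $Q$, all vectors in the pool are independent and identically distributed, so $S$ is independent of $G$. With $h=\lceil\eta m\rceil$,

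$$Q(\mathcal E)\le\binom mh\Big(\frac m{\eta n}\Big)^h\le\Big(\frac e{\eta^2N}\Big)^h\le N^{-\eta m/2}.$$

The assumption on $b$ says that $2^b\le N^{\eta m/8}$. Since $1-1/m\ge1/2$, we get $P(\mathcal E)\le N^{-\eta m/8}$. A union bound over at most $N$ groups shows that $S$ fails to be scattered with probability at most $N^{1-\eta m/8}\le1/N\le\eta$.

Conditionally on the input being regular, this probability is at most $\eta/(1-\eta)\le\delta$. Hence there is a fixed regular input on which $S$ is scattered with probability at least $1-\delta$. By Section D.2, this input has both required properties. ∎
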